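# On the Number of Examples Each Client Needs in Local Update Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic problems, federated averaging and MAML optimize a surrogate loss whose definition presumes fresh data for every local step. We ask what can be learned about this loss from $M$ heterogeneous clients that hold only $n$ examples each. We give a formula for the minimax error in estimating its gradient. The formula holds for every surrogate and in every dimension, up to a constant factor in the error and a factor polynomial in $n$ in the number of clients. It is attained by federated averaging with complex client learning rates. We use this theory to find sharp constants. For example, in a wide regime, learning the average client minimizer to accuracy $\epsilon$ at condition number $\kappa$ takes $(\tfrac14+o(1))\,\kappa\log^2(1/\epsilon)/\log M$ examples per client. With unlimited clients it takes $(\tfrac12+o(1))\sqrt\kappa\log(1/\epsilon)$. The same argument determines the leading constant in support size estimation. We also show that the saving can disappear for non-quadratic losses.

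## 1 Introduction

Federated learning and meta-learning both learn from a large number of small datasets. A federated system may reach millions of devices, each of which stores a few dozen examples. A few-shot learner may see a long stream of tasks, each with a handful of labels. In both settings it is easy to recruit another client, and often impossible to obtain more data from an existing one.

Charles and Konečný (2020) placed the main algorithms of both fields in a single family, called *local update methods*. It includes FedAvg (McMahan et al., 2017), Reptile (Nichol et al., 2018) and, for quadratic losses, MAML (Finn et al., 2017). They proved that on quadratic losses each method is SGD on an explicit surrogate loss. The surrogate of MAML is the loss after adaptation. As the number of local steps grows, the minimizer of the FedAvg surrogate tends to the average of the client minimizers.

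In that analysis every local step draws new examples. The surrogate of $K$-step FedAvg uses at least $K$ examples from each client, and that of $K$-step MAML uses $2K+1$. A client with fewer examples can reuse them, but this changes the surrogate. We therefore study the following questions.

- How many examples must each client hold for a given surrogate to be learnable?
- At what rate can additional clients be exchanged for examples?
- Does a simple client procedure achieve this rate, and does the dimension matter?

Our findings are as follows. Here $L$ bounds the curvature of a single example, and $\kappa$ is the ratio of $L$ to the strong convexity of a client.

1. We express the minimax error for every surrogate gradient through polynomial approximation (Theorem 4). The lower bound holds for learners that see all the raw data. The upper bound is dimension-free, and is attained by FedAvg with complex client learning rates.
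2. We compute the exact error exponent for FedAvg and MAML (Theorem 6). When $M\ge n^5$, the surrogate of $K$ steps with client learning rate $\gamma$ is learnable if and only if $\gamma LK=o(n\min\{n,\log M\})$ (Corollary 7).
3. We find the number of examples per client needed to learn the average client minimizer, including its leading constant (Theorem 8). Standard local update methods need $n$ of order at least $\kappa$. With enough clients, order $\sqrt\kappa$ is necessary and sufficient. A by-product is the leading constant for support size estimation, previously known within a factor of about six (Corollary 9).
4. We show that the quadratic structure is needed. At a noise level where order $\sqrt\kappa$ examples suffice for quadratics, smooth convex losses can require order $\kappa^2$, however many clients there are (Theorem 10).

### 1.1 Related work

**Local update methods.** The trade-off between the conditioning and the accuracy of the surrogate was developed by Charles and Konečný (2021) and Wang (2026). These works concern the surrogate itself, and not its estimation from small clients. Novoselov et al. (2026) bound the minimax error of workers that share one data distribution, up to a factor $\log^2M$. Their hard instances switch whole example losses off at random, and ours do too.

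**Polynomials and extrapolation.** Products of independent Hessian samples give unbiased estimates of matrix polynomials (Agarwal et al., 2017). A $K$-th power can be approximated in degree about $\sqrt K$ (Newman and Rivlin, 1976); we use the random walk view of this fact from Sachdeva and Vishnoi (2014). Runs of SGD with different learning rates have been combined to cancel bias (Dieuleveut et al., 2020).

**Binomial and Poisson mixtures.** Our hardest instances are populations of biased coins, for which the orders of magnitude are well understood. Orlitsky et al. (2016) showed that species counts can be extrapolated by a logarithmic factor. Polyanskiy and Wu (2019) found the polynomial rate for that problem, which is the scalar counterpart of (6) below. They also developed the duality between estimators and two-point lower bounds. The scale $\min\{n,\sqrt{n\log M}\}$ appears in Tian et al. (2017) and Vinayak et al. (2019). Wu and Yang (2019) used Chebyshev polynomials and moment matching for support size estimation, and Lee and Weidner (2021) use polynomial weights to bound treatment effects from small groups. The Legendre decomposition behind Lemma 2 is due to Derriennic (1981). Lee and Kennedy (2026) apply it to estimate smooth mixing densities.

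**Comparisons to our work.** The scalar estimators above are functions of a count. A least-squares client has no such count, since its data are non-commuting matrices in arbitrary dimension. Our first new step is to show that a sweep over learning rates can replace the count, with no dependence on the dimension. The second is to derive both bounds from a single identity, so that they meet at the same polynomial degree. This gives constants that, to our knowledge, are new even in the scalar case.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the supremum norm of a function. Logarithms are natural, and $\mathrm i=\sqrt{-1}$. Asymptotic statements refer to sequences of problems. We write $a\ll b$ for $a=o(b)$, and $a\sim b$ for $a/b\to1$.

## 2 Preliminaries

A client $i$ is drawn from a population $\mathcal P$, and its examples $z$ are drawn from a distribution $\mathcal D_i$. The loss of a model $x\in\mathbb R^d$ is
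$$f(x;z)=\tfrac12\|A_z^{1/2}(x-c_z)\|^2 .$$
Let $A_i=\mathbb E_{z\sim\mathcal D_i}[A_z]$, and let $c_i$ minimize $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f(x;z)$. Fix $0\le\mu<L$, $D>0$ and $G\ge0$.

**Assumption 1.** Every $A_z$ satisfies $0\preceq A_z\preceq LI$. Every $A_i$ is invertible and satisfies $A_i\succeq\mu I$.

**Assumption 2.** Every client has $\|c_i\|\le D$.

**Assumption 3.** Every client has $\mathbb E_{z\sim\mathcal D_i}\|\nabla f(c_i;z)\|^2\le G^2$.

From now on we divide all losses by $L$, so that $L=1$. When $\mu>0$ we write $\kappa=1/\mu$.

**Modelling assumptions and relevance.** The learner sees $M$ independent clients, with $n\ge2$ independent examples from each. The curvature $A_i$ and the minimizer $c_i$ may be dependent in any way. This dependence is the reason that different surrogates have different minimizers. Assumption 1 bounds the curvature of each example, which is stronger than bounding $A_i$. For least squares, it says that the feature vectors are bounded.

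### 2.1 Surrogate losses

In a local update method, a client takes SGD steps with learning rate $\gamma$ on fresh examples. It returns $\sum_k\theta_kg_k$, where $g_k$ is its $k$-th gradient and $\theta_k\ge0$. Charles and Konečný (2020) show that the expected message is the gradient of
$$\tilde f_\phi(x)=\tfrac12\,\mathbb E_{i\sim\mathcal P}\big\langle x-c_i,\ \phi(A_i)(x-c_i)\big\rangle, \tag{1}$$
where $\phi(\lambda)=\lambda\sum_k\theta_k(1-\gamma\lambda)^{k-1}$.

We allow any *profile* $\phi$ in (1). By this we mean a continuous, nonnegative, nonzero function on $\Lambda=\{0\}\cup[\mu,1]$ with $\phi(0)=0$. The main examples are below, with $0<\gamma\le1$.

- **FedAvg/Reptile with $K$ steps** has $\phi(\lambda)=\gamma^{-1}(1-(1-\gamma\lambda)^K)$. We call $T=\gamma K$ its *horizon*.
- **MAML with $K$ steps** has $\phi(\lambda)=\lambda(1-\gamma\lambda)^{2K}$ and horizon $T=2\gamma K$. Here $\tilde f_\phi$ is the average excess client loss after $K$ steps of gradient descent.
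- **The limit $K\to\infty$ of FedAvg**, for $\mu>0$, has $\phi=1$ on $[\mu,1]$ after rescaling. The minimizer of its surrogate is $c=\mathbb E_i[c_i]$, and $\nabla\tilde f_\phi(0)=-c$.

We study two minimax errors:
$$\mathcal R(\phi)=\inf_{\hat g}\sup_{\mathcal P}\mathbb E\|\hat g-\nabla\tilde f_\phi(0)\|,\qquad 
\mathcal S(\phi)=\inf_{\|\hat x\|\le D}\sup_{\mathcal P}\mathbb E\Big[\tilde f_\phi(\hat x)-\min_{\|x\|\le D}\tilde f_\phi(x)\Big].$$
The infima are over all functions of the $Mn$ examples, grouped by client. The suprema are over populations satisfying Assumptions 1–3. All our bounds on these quantities hold for every $d\ge1$.

Finally, let $E_m(\phi)$ be the error of the best uniform approximation to $\phi$ on $\Lambda$ by a polynomial of degree at most $m$.

### 2.2 Outline

Section 3 shows how a client can estimate a polynomial of its Hessian. Section 4 determines which degrees a population can support, and Section 5 combines the two into the minimax formula. Section 6 applies the theory to the three profiles above and then treats non-quadratic losses. Proofs not given in the text are in Appendix A.

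## 3 Learning rate sweeps as polynomials

Let $B_j(\lambda)=\binom nj\lambda^j(1-\lambda)^{n-j}$ for $0\le j\le n$. Every real polynomial $r$ of degree at most $n$ has a unique expansion $r=\sum_jb_jB_j$. We write $b(r)=(b_0,\dots,b_n)$.

The gradient $\nabla f(y;z)=A_z(y-c_z)$ is affine in $y$. SGD therefore makes sense for complex iterates and complex learning rates.

> **Algorithm 1.** $\mathrm{Sweep}(i,x,r)$, for a client with examples $z_1,\dots,z_n$.
>
> For each $l=0,\dots,n$:
>
> 1. Set $\omega_l=e^{2\pi\mathrm il/(n+1)}$, $\ \gamma_l=1-\omega_l$, and $\alpha_l=\frac1{n+1}\sum_jb_j\omega_l^{-j}$.
> 2. Starting from $x$, make one SGD pass over $z_1,\dots,z_n$ with learning rate $\gamma_l$. Call the result $y_l$.
>
> Return $\operatorname{Re}\sum_l\alpha_l(y_l-x)$.

**Theorem 1.** *The output $u$ of $\mathrm{Sweep}(i,x,r)$ satisfies*
$$\mathbb E[u]=\big(r(A_i)-r(0)I\big)(x-c_i),\qquad \big(\mathbb E\|u\|^2\big)^{1/2}\le2\|b(r)\|\big(\|x-c_i\|+\sqrt n\,G\big).$$

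*Proof.* Fourier inversion gives $b_j=\sum_l\alpha_l\omega_l^j$. The binomial theorem gives $(1-\gamma_l\lambda)^n=\sum_j\omega_l^jB_j(\lambda)$. Hence
$$r(\lambda)=\sum_l\alpha_l(1-\gamma_l\lambda)^n .$$
By Cauchy–Schwarz and Parseval's identity, $\sum_l|\alpha_l|\le\|b(r)\|$.

Fix $l$. Put $\Pi_k=(I-\gamma_lA_{z_n})\cdots(I-\gamma_lA_{z_{k+1}})$, with $\Pi_n=I$. Then
$$y_l-c_i=\Pi_0(x-c_i)-\gamma_l\sum_{k=1}^n\Pi_k\nabla f(c_i;z_k).$$
The vector $\nabla f(c_i;z_k)$ has mean zero and is independent of the later examples. So the terms of the sum have mean zero and are pairwise uncorrelated. In particular, $\mathbb E[y_l-x]=((I-\gamma_lA_i)^n-I)(x-c_i)$. This proves the first claim.

Each $I-\gamma_lA_z$ is normal. Its eigenvalues have the form $(1-\lambda)+\lambda\omega_l$ with $\lambda\in[0,1]$, so its norm is at most $1$. Since $|\gamma_l|\le2$,
$$(\mathbb E\|y_l-x\|^2)^{1/2}\le2\|x-c_i\|+2\sqrt nG .$$
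Summing with the weights $|\alpha_l|$ proves the second claim. ∎

A single pass is enough. The client can draw one index $l$ with probability $p_l\propto|\alpha_l|$ and return $\operatorname{Re}[\alpha_l(y_l-x)]/p_l$. The same proof applies.

Complex arithmetic can also be avoided. For fixed examples, the displacement after one pass is a polynomial in the learning rate, of degree at most $n$, that vanishes at zero. By interpolation, the output of Algorithm 1 is a fixed linear combination of FedAvg updates at any $n$ distinct nonzero real learning rates.

## 4 Small clients reveal only low-degree polynomials

**An analytic example.** A *coin client* has a bias $\lambda\in(0,1]$ and a sign $\zeta\in\{\pm1\}$. With probability $\lambda$ its example is $(A_z,c_z)=(I,\zeta De_1)$. Otherwise its example is $(0,0)$. Then $A_i=\lambda I$ and $c_i=\zeta De_1$, and Assumption 3 holds with $G=0$. The client has $j$ nonzero examples with probability $B_j(\lambda)$. Its data reveal only this count and, if $j\ge1$, the sign.

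Standard local update methods need many examples on such clients. Mix the types $(\mu,-1)$ and $(2\mu,+1)$ equally, so that $c=0$. Take any $\gamma\le1$ and any nonnegative weights on at most $n\le(\kappa-1)/4$ steps. Then
$$\frac{\phi(2\mu)}{\phi(\mu)}\ge2\Big(1-\frac1{\kappa-1}\Big)^n\ge\frac32 .$$
The minimizer of (1) is therefore at distance at least $D/5$ from $c$.

**The cost of a degree.** For general methods, the limits are set by the numbers
$$w_m=\binom{2n}{n+m}\Big/\binom{2n}{n},\qquad 0\le m\le n+1,$$
where $w_{n+1}=0$.

**Lemma 2.** *Let $0\le m\le n$.*

1. *If $r$ has degree at most $m$, then $\|b(r)\|^2\le(2n+1)\,w_m^{-1}\max_{[0,1]}r^2$.*
2. *Let $\sigma$ be a signed measure on $[0,1]$ with total variation norm $1$ that annihilates all polynomials of degree at most $m$. Then $\sum_j(\int B_j\,d\sigma)^2\le w_{m+1}$.*

By the first part, about $1/w_m$ clients suffice to estimate a bounded polynomial of degree $m$. By the second, about $1/w_{m+1}$ clients are needed to detect anything beyond degree $m$. We accordingly define the *effective degree*
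$$m(n,s)=\max\{m\le n:\ s\,w_m\ge1\},\qquad m_*=m(n,M),$$
with $m(n,s)=0$ for $s<1$.

**Lemma 3.** *The ratio $m^{-2}\log(1/w_m)$ is nondecreasing on $1\le m\le n$. For $s\ge1$ the following hold.*

1. $\lfloor\frac12\min\{n,\sqrt{n\log s}\}\rfloor\le m(n,s)\le\min\{n,\sqrt{2n\log s}\}$.
2. *If $1\le\log s\ll n$, then $m(n,s)\sim\sqrt{n\log s}$. If $s\ge4^n$, then $m(n,s)=n$.*
3. *If $m(n,s)\to\infty$ and $\log s'\sim\log s$, then $m(n,s')\sim m(n,s)$.*

## 5 Bounding the minimax error

For a profile $\phi$ and $s>0$, define
$$\Phi(s)=\max_{0\le m\le n}E_m(\phi)\,\min\Big\{1,\ \frac1{\sqrt{s\,w_{m+1}}}\Big\}. \tag{2}$$
The minimum is read as $1$ when $m=n$. Let
$$U=48n^3\big(1+\sqrt n\,G/D\big)^2,\qquad V=(n+1)(1-\mu)^{-n}.$$

**Theorem 4.** *Let $\mu=0$. For every profile $\phi$ and all $n$, $M$ and $d$,*
$$\frac D8\,\Phi(VM)\ \le\ \mathcal R(\phi)\ \le\ 3D\,\Phi(M/U), \tag{3}$$
$$\frac{D^2}{64\|\phi\|}\,\Phi(VM)^2\ \le\ \mathcal S(\phi)\ \le\ 10D^2\,\Phi(M/U). \tag{4}$$
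*The upper bounds are attained by methods in which each client runs Algorithm 1 once. The lower bounds also hold for $\mu>0$.*

When $\mu=0$ and $G\le D$, we have $V=n+1$ and $U\le192n^4$. The two sides of (3) are then the same function, evaluated at client counts that differ by a factor polynomial in $n$. The lower bound uses only coin clients. The upper bound allows noisy, non-commuting data in any dimension. Up to the stated factors, we conclude the following.

> **For estimating a surrogate gradient, a sweep over the client learning rate is as informative as the clients' raw data.**

## 6 Sample complexity of FedAvg/Reptile and MAML

Throughout Sections 6.1 and 6.2 we assume $G\le D$.

### 6.1 Finitely many local steps

Let $\mu=0$, and let $\phi$ be the profile of FedAvg or MAML with horizon $T\ge1$. Put $\varepsilon_m=E_m(\phi)/\|\phi\|$.

**Lemma 5.** *For each $\delta\in(0,1)$ there are $C_\delta,c_\delta>0$ such that $\varepsilon_m\le C_\delta e^{-(1-\delta)m^2/T}$ for all $m\le c_\delta T$. If $\sqrt T\ll m\ll T$, then $\log(1/\varepsilon_m)\sim m^2/T$.*

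Substituting this into (2) gives the exact exponent.

**Theorem 6.** *Suppose $\log n\ll\log M$ and $\sqrt T\ll m_*\ll T$. Then*
$$\log\frac{D\|\phi\|}{\mathcal R(\phi)}\ \sim\ \min\Big\{\frac{\log M}2,\ \frac{m_*^2}T\Big\}. \tag{5}$$

For example, suppose $T/n$ is fixed and $\log n\ll\log M\ll n$. Then
$$\mathcal R(\phi)=D\|\phi\|\,M^{-\min\{1/2,\ n/T\}+o(1)}. \tag{6}$$
In the original units, the exponent $1/2$ is available for $K$-step MAML exactly when $n\ge\gamma LK$. For FedAvg it is available exactly when $n\ge\gamma LK/2$.

At the other extreme, suppose $M\ge4^n$ and $n\ll T\ll n^2$. The relative error is then $e^{-(1+o(1))n^2/T}$, and additional clients do not improve this exponent.

We next ask when the surrogate can be optimized. The point $\hat x=0$ uses no data and has suboptimality at most $D^2\|\phi\|/2$. We call the surrogate *learnable* if $\mathcal S(\phi)=o(D^2\|\phi\|)$.

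**Corollary 7.** *Suppose $T\to\infty$ and $M\ge n^5$. The surrogate of FedAvg or MAML is learnable if and only if*
$$T\ll n\min\{n,\log M\}.$$

Thus, with enough tasks, an initialization for $K$ steps of adaptation can be learned from little more than $\sqrt{\gamma LK}$ examples per task. No number of tasks makes up for having fewer.

### 6.2 Infinitely many local steps

Now let $\mu>0$ and $\phi=1$ on $[\mu,1]$. Then $\mathcal R=\mathcal R(\phi)$ is the minimax error for estimating the average client minimizer $c$. Put
$$\xi=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

**Theorem 8.** *For every $0\le m\le n$,*
$$\frac D8\cdot\frac{\min\{1,(VMw_{m+1})^{-1/2}\}}{1+\cosh m\xi}\ \le\ \mathcal R\ \le\ \frac D{\cosh m\xi}+2\big(D+\sqrt nG\big)\sqrt{\frac{2n+1}{Mw_m}}. \tag{7}$$
*The upper bound is attained in one round of communication. If $1\ll\sqrt\kappa\ll m_*$ and $\log n+n/\kappa\ll\log M$, then*
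$$\log\frac D{\mathcal R}\ \sim\ \frac{2m_*}{\sqrt\kappa}. \tag{8}$$

Let $n(\epsilon)$ be the least $n$ with $\mathcal R\le\epsilon D$. Suppose $\kappa\to\infty$, $\epsilon\to0$ and $\log(\kappa/\epsilon)\ll\log M$. Since $\mathcal R$ is nonincreasing in $n$, (8) and Lemma 3 give
$$n(\epsilon)\sim\begin{cases}\dfrac{\kappa\log^2(1/\epsilon)}{4\log M}&\text{if }\log M\ll\sqrt\kappa\log(1/\epsilon),\\[3mm] \dfrac{\sqrt\kappa\,\log(1/\epsilon)}2&\text{if }\log M\gg\sqrt\kappa\log(1/\epsilon).\end{cases}$$
For comparison, averaging one SGD pass with $\gamma=1$ has worst-case bias $(1-1/\kappa)^nD$. It therefore needs about $\kappa\log(1/\epsilon)$ examples, for every $M$.

The constant $1/4$ also answers a scalar question. Consider distributions on $\mathbb N$ whose nonzero masses are all at least $1/k$. Let $q(k,\epsilon)$ be the number of samples needed to estimate the support size within $\epsilon k$, with probability at least $0.9$. For $\epsilon\to0$ with $\log(1/\epsilon)\ll\log k$, Wu and Yang (2019, Theorem 2) proved
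$$\frac{1+o(1)}{2e^2}\ \le\ \frac{q(k,\epsilon)\log k}{k\log^2(1/\epsilon)}\ \le\ \frac{1+o(1)}{2.494}.$$

**Corollary 9.** *If $k\to\infty$ and $\log\log k\ll\log(1/\epsilon)\ll\log k$, then*
$$q(k,\epsilon)\sim\frac{k\log^2(1/\epsilon)}{4\log k}.$$

### 6.3 Non-quadratic losses

Take $G=D$ and $m=n$ in (7), and let $M\to\infty$. We see that $O(\sqrt\kappa)$ examples per client give any fixed relative accuracy. This fails for general smooth losses.

**Theorem 10.** *Let $0<\mu\le1/2$. Suppose $N=\lfloor G^2/(\mu D)^2\rfloor$ exceeds a universal constant and $n\le N/10$. There are two populations in dimension $N+1$ with the following properties.*

1. *All example losses are $1$-smooth and $\mu$-strongly convex, and Assumptions 2 and 3 hold.*
2. *The $n$ examples of a random client have the same law under both populations.*
3. *The average client minimizers of the two populations are at least $D/20$ apart.*

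*Consequently, for every $M$, every estimator of $c$ has expected error at least $D/40$ on one of the two.*

For $G=D$, this requires $n$ to be of order at least $\kappa^2$. The construction hides the answer in a smooth function on many separated points, as in lower bounds for smooth functionals (Nemirovski, 2000). It combines this with the standard bounded independence of linear codes.

## 7 Open questions

The factors $U$ and $V$ are polynomial in $n$ when $\mu=0$, so our sharp constants require $M$ to be superpolynomial in $n$. Removing these factors would extend the results to moderate populations. For the average client minimizer, we have not found the exponent when $n/\kappa$ is comparable to $\log M$.

The bounds (4) determine when a surrogate is learnable, but they differ by a square. The exact exponent of $\mathcal S(\phi)$ remains open.

We treated MAML with gradient descent as the adaptation rule. If adaptation uses SGD, the objective also depends on the second moments of $A_z$, and it no longer has the form (1). We do not know whether a dimension-free formula holds there. We also do not know whether Theorem 10 has an analogue for $G=0$.

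Finally, our results are worst-case, and we report no experiments. It remains to be seen whether learning rate sweeps help at practical values of $n$ and $M$.

## Appendix A. Proof of results

### A.1 Results from Section 4

#### A.1.1 Lemma 2

Let $P_l$ be the Legendre polynomials on $[0,1]$, normalized so that $|P_l|\le1$ and $\int_0^1P_l^2=1/(2l+1)$. Consider the self-adjoint operator $g\mapsto\sum_jB_j\int_0^1B_jg$ on $L^2[0,1]$. The beta integral gives
$$\int_0^1B_j(\lambda)\lambda^l\,d\lambda=\frac{n!}{(n+l+1)!}\,(j+1)\cdots(j+l).$$
The $l$-th factorial moment of $\mathrm{Bin}(n,\lambda)$ is $\lambda^ln!/(n-l)!$. So for $l\le n$, the operator maps $\lambda^l$ to a polynomial of degree $l$ with leading coefficient
$$\frac{n!^2}{(n-l)!\,(n+l+1)!}=\frac{w_l}{n+l+1}.$$
A self-adjoint operator that preserves degrees has the $P_l$ as eigenfunctions. Therefore
$$\sum_{j=0}^nB_j(\lambda)B_j(\lambda')=\sum_{l=0}^n\pi_lP_l(\lambda)P_l(\lambda'),\qquad \pi_l=\frac{(2l+1)w_l}{n+l+1}=w_l-w_{l+1}. \tag{9}$$

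*Proof of Property 1.* By (9), the bases $(B_j)$ and $(\sqrt{\pi_l}P_l)$ are related by an orthogonal matrix. If $r=\sum_{l\le m}a_lP_l$, then
$$\|b(r)\|^2=\sum_{l\le m}\frac{a_l^2}{\pi_l}\le\frac{2n+1}{w_m}\sum_{l\le m}\frac{a_l^2}{2l+1}=\frac{2n+1}{w_m}\int_0^1r^2 .$$

*Proof of Property 2.* Integrate (9) against $\sigma\otimes\sigma$. The terms with $l\le m$ vanish. The remaining terms sum to at most $\sum_{l>m}\pi_l=w_{m+1}$. ∎

#### A.1.2 Lemma 3

We have
$$\log\frac1{w_m}=\sum_{l=1}^m\log\frac{n+l}{n-l+1}=\sum_{l=1}^m2\operatorname{artanh}\frac{2l-1}{2n+1}.$$
The function $\operatorname{artanh}(x)/x$ is increasing, and $m^2=\sum_{l\le m}(2l-1)$. So $m^{-2}\log(1/w_m)$ is a running weighted average of an increasing sequence, and it is nondecreasing.

The inequalities $\operatorname{artanh}x\ge x$ and $\log(1+x)\le x$ give
$$\frac{m^2}{n+1/2}\le\log\frac1{w_m}\le\frac{m^2}{n-m+1}.$$
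Properties 1 and 2 follow from these bounds and from $w_n\ge4^{-n}$.

The monotonicity gives $m(n,s)\ge m(n,s^\rho)\ge\lfloor\sqrt\rho\,m(n,s)\rfloor$ for $0<\rho\le1$. Applying this to the larger of $s$ and $s'$ proves Property 3. ∎

### A.2 Results from Section 5

#### A.2.1 Theorem 4, upper bounds

Put $s=M/U$ and $m=m(n,s)$. Let $r_l$ be a best approximation to $\phi$ of degree at most $l$ on $\Lambda=[0,1]$. Set $r=r_m-r_0$.

Since $sw_{m+1}<1$, we have $E_m\le\Phi(s)$. Since $\phi(0)=0$, it follows that
$$|r(\lambda)-r(0)-\phi(\lambda)|\le2\Phi(s)\quad\text{on }[0,1]. \tag{10}$$

For $1\le l\le m$ we have $sw_l\ge1$, so $E_{l-1}w_l^{-1/2}\le\sqrt s\,\Phi(s)$. Also $\|r_l-r_{l-1}\|\le2E_{l-1}$. Apply Lemma 2 to each difference $r_l-r_{l-1}$ and sum:
$$\|b(r)\|\le2n\sqrt{2n+1}\,\sqrt s\,\Phi(s).$$
By the definition of $U$,
$$2\|b(r)\|\big(D+\sqrt nG\big)\le D\sqrt M\,\Phi(s). \tag{11}$$

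Let $\hat g$ be the average of $\mathrm{Sweep}(i,0,r)$ over the $M$ clients. By Theorem 1 and (10), its bias is at most $2D\Phi(s)$. By (11), its root mean square deviation from its mean is at most $D\Phi(s)$. This proves the upper bound in (3).

For (4), run projected SGD on the ball of radius $D$, starting from $x_1=0$. Round $t$ uses a new client $i_t$ and the direction $u_t=\mathrm{Sweep}(i_t,x_t,r)$. Here $\|x_t-c_{i_t}\|\le2D$. Given the past, $u_t$ estimates $\nabla\tilde f_\phi(x_t)$ with bias at most $4D\Phi(s)$. Its second moment is at most $H^2$, where $H=2D\sqrt M\Phi(s)$.

Use the step size $\eta=D/(H\sqrt M)$. For any $x$ in the ball, expanding $\|x_{t+1}-x\|^2$ and summing gives
$$\frac1M\sum_t\mathbb E\langle u_t,x_t-x\rangle\le\frac{D^2}{2\eta M}+\frac{\eta H^2}2=2D^2\Phi(s).$$
Replacing $u_t$ by the true gradient adds at most $4D\Phi(s)\cdot2D$. By convexity, the average iterate has expected suboptimality at most $10D^2\Phi(s)$. ∎

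#### A.2.2 Theorem 4, lower bounds

Let $m$ attain the maximum in $\Phi(VM)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $\Lambda$ of total variation norm $1$ that annihilates polynomials of degree at most $m$ and has $\int\phi\,d\sigma=E_m$. Put
$$t=\tfrac12\min\{1,(VMw_{m+1})^{-1/2}\}.$$
Define two populations $\mathcal P_\pm$ of coin clients as follows.

- With probability $1/2$, draw $\lambda$ uniformly from $[\mu,1]$ and draw a fair sign.
- Otherwise draw $\lambda$ from $|\sigma|$. If $\lambda>0$, draw a sign with mean $\pm t\,\frac{d\sigma}{d|\sigma|}(\lambda)$. If $\lambda=0$, replace it by $1$ and draw a fair sign.

The count of nonzero examples has the same law $(\nu_j)$ under both populations. For $v\in[0,1]$ we have $B_j(\mu+(1-\mu)v)\ge(1-\mu)^nB_j(v)$. Since $\int_0^1B_j=1/(n+1)$, the uniform component alone gives
$$\nu_j\ge1/(2V). \tag{12}$$

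Let $\beta_j=\int B_j\,d\sigma$. For $j\ge1$ we have $B_j(0)=0$. So the probability of count $j$ and sign $\zeta$ is $\nu_j/2\pm\zeta t\beta_j/4$. The count $0$ reveals no sign.

Write $h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, which is at most $\sum(p-p')^2/(p+p')$. For the data of one client, (12) and Lemma 2 give
$$h^2\le\sum_{j\ge1}\frac{t^2\beta_j^2}{2\nu_j}\le t^2Vw_{m+1}\le\frac1{4M}.$$
The quantity $h^2$ is subadditive over independent clients, and total variation distance is at most $h$. So the two laws of the full dataset are within total variation distance $1/2$. If two nonnegative losses always sum to at least $\Delta$, one of the two corresponding risks is therefore at least $\Delta/4$.

Under $\mathcal P_\pm$,
$$\tilde f_\phi(x)=\tfrac a2\big(\|x\|^2+D^2\big)\mp g\,\langle e_1,x\rangle,$$
where $a=\mathbb E\phi(\lambda)\le\|\phi\|$ and $g=DtE_m/2=D\Phi(VM)/4$. The two gradients at $0$ are $2g$ apart, so $\mathcal R\ge g/2$.

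Since $g\le Da$, the minimizers $\pm(g/a)e_1$ lie in the ball. The two suboptimalities of any point sum to at least $g^2/a$. Hence $\mathcal S\ge g^2/(4\|\phi\|)$. ∎

### A.3 Results from Section 6

#### A.3.1 Lemma 5

Let $k=K$ for FedAvg and $k=2K$ for MAML, so that $T=\gamma k$. Put
$$\psi_0=(1-\gamma\lambda)^k,\qquad\psi_1=T\lambda(1-\gamma\lambda)^k.$$
The two profiles are multiples of $1-\psi_0$ and $\psi_1$. For $T\ge1$, both of these functions have supremum norm in $[1/4,1]$. It therefore suffices to estimate $E_m(\psi_0)$ and $E_m(\psi_1)$.

Substitute $\lambda=\sin^2(\theta/2)$. Polynomials of degree $m$ become even trigonometric polynomials of degree $m$. Write $u=m^2/T$.

*Upper bound.* We may assume $u\ge1$. At the complex point $\theta\pm\mathrm iy$, put $a=\sin^2(\theta/2)$ and $v=\sinh^2(y/2)$. Then $|\lambda|=a+v$ and $|1-\lambda|=1-a+v$. Hence
$$|1-\gamma\lambda|\le1-\gamma+\gamma|1-\lambda|\le e^{\gamma(v-a)}.$$
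Both $|\psi_0|$ and $|\psi_1|$ are thus at most $(1+Ta+Tv)e^{T(v-a)}$.

We have $a\ge\theta^2/\pi^2$ on $[-\pi,\pi]$. Shifting the contour bounds the $l$-th Fourier coefficient by $CT^{-1/2}(1+Tv)e^{Tv-|l|y}$, with $C$ universal. Summing over $|l|>m$,
$$E_m\le\frac{2C}{y\sqrt T}(1+Tv)e^{Tv-my}.$$
Take $y=2m/T$. Then $y\sqrt T\ge2$ and $my=2u$. If $m/T$ is small enough, $Tv\le(1+\delta/2)u$. This proves the first claim.

*Lower bound.* Let $S$ be a sum of $k$ independent variables, each equal to $1$ and to $-1$ with probability $\gamma/4$, and equal to $0$ otherwise. Put $p_l=\Pr(S=l)$ and $F(j)=\Pr(S\ge j)$. The Fourier coefficients of $\psi_0$ are $p_l$. Those of $\psi_1$ are $-\frac T4(p_{l+1}-2p_l+p_{l-1})$.

We use a standard consequence of Kolmogorov's exponential bounds (Stout, 1974, Section 5.2). Suppose a sum of independent centered variables, each bounded by $1$, has variance $W$. If $\sqrt W\ll j\ll W$, its upper tail at $j$ is $\exp(-(1+o(1))j^2/(2W))$. Here $W=T/2$, so
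$$\log F(j)\sim-j^2/T\qquad\text{for }\sqrt T\ll j\ll T. \tag{13}$$

For integers $j\ge m$ and $q\ge1$, let $\chi_l=\min\{1,(|l|-j)_+/q\}$. Define $X(\psi)=\sum_l\chi_l\hat\psi_l$ on trigonometric polynomials. This functional vanishes in degree at most $m$. Also
$$1-\chi_l=\frac{(j+q-|l|)_+-(j-|l|)_+}q .$$
So $X$ is evaluation at $0$ minus a combination of two Fejér means, with weights $(j+q)/q$ and $-j/q$. Its norm is at most $2(j+q)/q$. Therefore
$$E_m(\psi)\ge\frac q{2(j+q)}\,|X(\psi)|.$$

Fix $\delta\in(0,1)$ and take $q=\lceil\delta m\rceil$. For $\psi_0$, take $j=m$. Then $X(\psi_0)\ge F(m+q)$, so $E_m(\psi_0)\ge e^{-((1+\delta)^2+o(1))u}$. Since $\delta$ is arbitrary, this suffices.

For $\psi_1$, summation by parts gives $X(\psi_1)=-\frac T{2q}(p_j-p_{j+q})$. Averaging the resulting bounds over $m\le j<m+q$,
$$E_m(\psi_1)\ge\frac T{12mq}\big(F(m)-2F(m+q)\big).$$
By (13), $F(m+q)=o(F(m))$. Also $T/(mq)\ge1/u$. Hence $E_m(\psi_1)\ge e^{-(1+o(1))u}$. ∎

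#### A.3.2 Theorem 6

Let $s$ be either $VM$ or $M/U$, and put $m_s=m(n,s)$. Then $\log s\sim\log M$, and $m_s\sim m_*$ by Lemma 3. By Theorem 4, it suffices to estimate $\Phi(s)$.

The terms $m=0$ and $m=m_s$ of (2) give
$$\Phi(s)/\|\phi\|\ge\max\{\tfrac12s^{-1/2},\ \varepsilon_{m_s}\}.$$
By Lemma 5, $\varepsilon_{m_s}=e^{-(1+o(1))m_*^2/T}$.

For the upper bound, the terms with $m\ge m_s$ are at most $E_{m_s}$. For $m<m_s$, put $\rho=(m+1)^2/m_s^2\le1$. Lemma 3 gives $1/w_{m+1}\le s^\rho$. Since $m_s\ll T$, we also have $m^2/T\ge\rho m_s^2/T-1$. By Lemma 5,
$$\frac{\varepsilon_m}{\sqrt{sw_{m+1}}}\le eC_\delta\exp\Big(-\rho\,\frac{(1-\delta)m_s^2}T-(1-\rho)\frac{\log s}2\Big).$$
A convex combination of two numbers is at least their minimum. Since $\delta$ is arbitrary, (5) follows. ∎

#### A.3.3 Corollary 7

Suppose $T\ll n\min\{n,\log M\}$. Then $n\to\infty$, and $s=M/U\ge M^{1/5}/192\to\infty$. Lemma 3 gives $m_s^2\gg T$ for $m_s=m(n,s)$.

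If $m+1\le m_s/2$, then $1/w_{m+1}\le s^{1/4}$. Hence
$$\Phi(s)/\|\phi\|\le\max\{s^{-3/8},\ \varepsilon_{\lfloor m_s/2\rfloor}\}.$$
This tends to $0$, by Lemma 5 and because $\varepsilon_m$ is nonincreasing. By (4), the surrogate is learnable.

Conversely, suppose $n\min\{n,\log M\}=O(T)$ along a subsequence. Then $m=m(n,VM)$ satisfies $m^2=O(T)$, and $\Phi(VM)\ge E_m$. By (4), it suffices to show that $\varepsilon_m$ stays bounded away from $0$.

If it does not, pass to a subsequence with $\varepsilon_m\to0$. Choose $m'$ with $m'^2/T\to\infty$ so slowly that $m'\ll T$ and $m'^2/T\ll\log(1/\varepsilon_m)$. Eventually $m'\ge m$, while Lemma 5 gives $\varepsilon_{m'}>\varepsilon_m$. This contradicts monotonicity. ∎

#### A.3.4 Theorem 8

Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of the first kind. Since $\cosh\xi=(1+\mu)/(1-\mu)$, the polynomial
$$r(\lambda)=-\frac1{\cosh m\xi}\,\mathrm{Ch}_m\Big(\frac{1+\mu-2\lambda}{1-\mu}\Big) \tag{14}$$
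has $r(0)=-1$. It satisfies $|r|\le1$ on $[0,1]$, and $|r|\le1/\cosh m\xi$ on $[\mu,1]$. Estimate $-c$ by the average of $\mathrm{Sweep}(i,0,r)$ over the clients. Theorem 1 and Lemma 2 give the upper bound in (7).

Now let $p$ have degree at most $m$ and approximate $\phi$ within $E$ on $\Lambda$. Then $|p(0)|\le E$, and $|1-p|\le E$ on $[\mu,1]$. The extremal growth property of Chebyshev polynomials gives $1-E\le|1-p(0)|\le E\cosh m\xi$. Hence
$$E_m\ge\frac1{1+\cosh m\xi}\ge\tfrac12e^{-m\xi}. \tag{15}$$
The lower bound in (7) now follows from Theorem 4.

Under the asymptotic hypotheses, $\xi\sim2/\sqrt\kappa$ and $V=M^{o(1)}$. Take $m=m(n,VM)\sim m_*$ in the lower bound. This gives $\mathcal R\ge De^{-(1+o(1))m_*\xi}$.

In the upper bound take $m=m(n,M^{1-\delta})$, which is at least $\lfloor\sqrt{1-\delta}\,m_*\rfloor$. The first term is at most $2De^{-m\xi}$, and the second is at most $DM^{-\delta/2+o(1)}$. The second is negligible, because $m_*\xi=O(\sqrt{n\log M/\kappa})=o(\log M)$. Since $\delta$ is arbitrary, (8) follows. ∎

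#### A.3.5 Corollary 9

Fix $a>0$, and put
$$\tau=\frac{a\log^2(1/\epsilon)}{4\log k},\qquad n=\lceil\log^3k\rceil.$$
Eventually $1/\log k\le\tau$, and $\tau\ll\log k$. Also $\epsilon=k^{-o(1)}$. We show that about $\tau k$ samples suffice if $a>1$ and do not suffice if $a<1$.

*Upper bound.* Choose $\delta>0$ with $a(1-\delta)>1$. Draw $n$ independent batches, each of Poisson size with mean $\tau k/n$. With probability tending to $1$, this uses $(1+o(1))\tau k$ samples.

A symbol of mass $p\ge1/k$ appears in $J\sim\mathrm{Bin}(n,\lambda)$ batches, where $\lambda=1-e^{-\tau kp/n}$. This is at least $\mu:=1-e^{-\tau/n}$. The counts $J$ are independent across symbols.

Take $r$ from (14) with $m=m(n,k^{1-\delta})$, and let $b=b(r)$. Estimate the support size by the sum of $1+b_J$ over all symbols. Unseen symbols contribute $1+b_0=0$, so this can be computed from the sample.

Since $\mathbb E[b_J]=r(\lambda)$, the bias is at most $2ke^{-m\xi}$. Lemma 3 gives $m\xi\sim\sqrt{a(1-\delta)}\log(1/\epsilon)$, so the bias is $o(\epsilon k)$. By Lemma 2, the variance is at most
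$$k\|b\|^2\le(2n+1)k^{2-\delta}=o(\epsilon^2k^2).$$
Chebyshev's inequality completes the upper bound.

*Lower bound.* Choose $\delta\in(0,1/2)$ with $(1+\delta)\sqrt a<1$. Put
$$\mu=\tau/n,\qquad n'=\lceil(1+\delta)n\rceil,\qquad m=m(n',k^{1+\delta}),\qquad k'=\lfloor\delta\mu k\rfloor.$$
Let $\sigma=\sigma^+-\sigma^-$ be the measure of Section A.2.2 for this degree $m$ and the profile $\phi=1$ on $[\mu,1]$. It annihilates constants, so $\sigma^+$ and $\sigma^-$ both have mass $1/2$.

Under hypothesis $\pm$, draw $\lambda_1,\dots,\lambda_{k'}$ independently from $\sigma^\pm+\frac12\mathrm{Unif}[\mu,1]$. Give symbol $j$ the weight $\lambda_j/(\mu k)$, and give one more symbol the weight $1-\delta$. The total weight lies in $[1-\delta,1]$. After normalization, all nonzero masses are at least $1/k$.

Observe independent Poisson counts whose means are $\tau k$ times the weights. In random order, these form an independent sample from the normalized distribution. Its size exceeds $(1-2\delta)\tau k$ with probability tending to $1$.

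The count of symbol $j$ is Poisson with mean $n\lambda_j$. It is the number of heads in a Poisson($n$) number of tosses of a coin with bias $\lambda_j$. So all counts can be simulated from $n'$ tosses per coin, except with probability at most $ke^{-\delta^2n/3}\to0$.

Apply (12) and Lemma 2 with $n'$ in place of $n$. The two laws of all the tosses satisfy
$$h^2\le k'Vw_{m+1}\le Vk^{-\delta}\to0,$$
since $\log V=O(\tau+\log\log k)$. The two hypotheses are therefore asymptotically indistinguishable.

On the other hand, the expected support sizes differ by $k'E_m$. We have $k'=k\epsilon^{o(1)}$, because $\log\log k\ll\log(1/\epsilon)$. We also have $m\xi\sim(1+\delta)\sqrt a\log(1/\epsilon)$. So (15) gives $k'E_m\gg\epsilon k$. Under each hypothesis, the standard deviation of the support size is at most $\sqrt k\ll\epsilon k$.

An estimator that succeeds with $(1-2\delta)\tau k$ samples would thus distinguish the hypotheses with error probability at most $0.1+o(1)$ under each. This is a contradiction. Letting $a\to1$ and $\delta\to0$ in the two bounds proves the result. ∎

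#### A.3.6 Theorem 10

A Hamming ball of radius $N/10$ in $\mathbb F_2^N$ has at most $2^{0.47N}$ points. Let $\mathcal C_0$ be the span of $\lfloor N/2\rfloor$ uniformly random vectors. A given nonzero vector is orthogonal to $\mathcal C_0$ with probability $2^{-\lfloor N/2\rfloor}$. So for large $N$, we can fix $\mathcal C_0$ whose dual has no nonzero word of weight at most $N/10$.

The balls of radius $N/10$ around $\mathcal C_0$ cover at most $2^{0.97N}$ points. Hence some coset $\mathcal C_1$ has Hamming distance more than $N/10$ from $\mathcal C_0$. By the condition on the dual, any set of at most $N/10$ coordinates of a uniform element of either $\mathcal C_0$ or $\mathcal C_1$ is uniformly distributed. Identify both sets with subsets of $\{\pm1\}^N$.

Put $a=D/2$ and $y_v=(av/\sqrt N,0)\in\mathbb R^{N+1}$. Define
$$Q=\big\{y:\ \langle y,(v/\sqrt N,1)\rangle\le0.8a\ \text{ for all }v\in\mathcal C_1\big\},\qquad \Psi(y)=\tfrac12\|y\|^2+\tfrac12\operatorname{dist}(y,Q)^2.$$
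The function $\Psi$ is $1$-strongly convex and $2$-smooth. Its convex conjugate $\Psi^*$ is therefore $\frac12$-strongly convex and $1$-smooth.

The two populations draw a client $v$ uniformly from $\mathcal C_0$ and from $\mathcal C_1$, respectively. An example is a pair $z=(j,v_j)$ with $j$ uniform on $\{1,\dots,N\}$. Its loss is
$$f(x;z)=2\mu\big(\Psi^*(x)-a\sqrt N\,v_jx_j\big).$$
This loss is $\mu$-strongly convex and $1$-smooth. A client's $n$ examples involve at most $N/10$ coordinates of $v$, which proves Property 2.

The client loss is $2\mu(\Psi^*(x)-\langle y_v,x\rangle)$. Its minimizer is
$$c_v=\nabla\Psi(y_v)=y_v+\big(y_v-\operatorname{proj}_Qy_v\big).$$
Since $0\in Q$, we have $\|c_v\|\le2a=D$. The gradient variance is at most $4\mu^2a^2N\le G^2$. This proves Property 1.

If $v\in\mathcal C_0$, the distance between the two cosets implies $y_v\in Q$. The last coordinate of $c_v$ is then $0$.

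If $v\in\mathcal C_1$, then $\operatorname{dist}(y_v,Q)\ge0.2a/\sqrt2$. The vector $y_v-\operatorname{proj}_Qy_v$ is a nonnegative combination of the normals $(v'/\sqrt N,1)$. Each normal has norm $\sqrt2$ and last coordinate $1$. So the last coordinate of $c_v$ is at least $\operatorname{dist}(y_v,Q)/\sqrt2\ge D/20$. This proves Property 3. The final claim follows from the triangle inequality. ∎
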